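# A Single-Bid Proof of NP-Completeness for Winner Determination in Double Auctions with Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Double Auction with Budget Constraints (DABC) model of Özer (2019), each bidder may sell and buy goods subject to a limit on her net spending. Özer proved that the decision version of the winner determination problem is NP-complete by constructing two bidders whose payments to each other must cancel. This note gives a simpler reduction from the subset sum problem, with one seller, one buyer and one bid. Only one budget inequality is needed. The proof applies to every rational pricing parameter $k\in[0,1]$, including $k=0$, where the original reduction is undefined. The accompanying inapproximability result is also proved for this whole range, by combining the same prices with Özer's two-way exchange.

**Keywords:** Double Auction; Budget Constraint; Winner Determination; NP-Completeness; Subset Sum.

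## 1 Introduction

Participants in secondhand markets often want to pay for their purchases out of their sales. The DABC model (Özer, 2019) supports this by collecting asks, bids and spending limits during a trading period and then choosing all transactions together. Choosing the transactions that give the greatest total utility is called the *winner determination problem* (WDP).

The main theoretical result on this model is that the decision version of the WDP is NP-complete. The original proof relies on income from sales being spent on purchases. This note shows that the feature can be left out of the proof. If a buyer bids twice the ask price of every good, then her payment is a fixed multiple of the total utility. Her spending limit becomes an upper bound on the objective, and deciding whether this bound is attained is the subset sum problem.

Section 2 reviews the earlier arguments, and Section 3 illustrates the idea on a small market. Section 4 contains the formal model and the proofs. Section 5 compares them with the original ones.

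## 2 A Brief Review of Related Hardness Proofs

The only external result used here is the NP-completeness of the following problem (Karp, 1972; Garey and Johnson, 1979, problem SP13).

**Subset sum.** Given positive integers $a_1,\dots,a_f$ and $T$ in binary, decide whether $\sum_{j\in S}a_j=T$ for some $S\subseteq\{1,\dots,f\}$.

Özer (2019, Proposition 1) starts from the same problem. In his market, one bidder owns $f$ goods and a second bidder owns one additional good. All ask prices and spending limits are zero. The second bidder offers $a_1/k,\dots,a_f/k$ for the goods of the first, and the first offers $T/k$ for the additional good. The two budget constraints together force the payments to be equal, so trade is possible exactly when a subset sums to $T$. Inapproximability follows from the same construction (Özer, 2019, Lemma 1). The present author knows of no other proof for the DABC model, although NP-hardness was reported earlier for a related book market (Özer, 2017).

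The idea used below is classical: the knapsack problem remains hard when values equal weights (Garey and Johnson, 1979, Section 3.2.1). Its closest precedent in auctions is due to Lehmann et al. (2006), who encode subset sum in the allocation of goods between two additive valuations with budget limits, using proportional item values. The contribution of this note is to carry that idea over to the DABC model, where it makes the two-way exchange unnecessary for NP-completeness.

## 3 The DABC Model

A seller states an *ask price* for each of her goods. A buyer submits *bids*, each of which lists some goods, a *bid price* for each of them, and the largest number of them she will accept. The *utility* of a transaction is the bid price minus the ask price. The buyer pays the ask price plus a fraction $k$ of the utility, which is the $k$-double auction rule of Chatterjee and Samuelson (1983).

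For example, let $k=1/2$. A seller asks 3, 5 and 6 for three books. A buyer with spending limit 12 bids 6, 10 and 12 for them and will accept all three. The books then have utilities 3, 5 and 6, and they cost 4.5, 7.5 and 9. Every unit of utility costs 1.5, so the total utility is at most $12/1.5=8$. This bound is attained exactly when some of the ask prices sum to 8, as 3 and 5 do.

## 4 Formulation of the DABC Model

The bidders are $d_1,\dots,d_m$. Bidder $d_i$ owns a set of goods $G_i$, submits a set of bids $B_i$, and declares a spending limit $l_i\ge0$. Either set may be empty, and the sets $G_i$ are disjoint. Write $G=\bigcup_iG_i$ and $B=\bigcup_iB_i$.

Each good $g$ has an ask price $\alpha(g)\ge0$. Each bid $b$ has a request set $R_b\subseteq G$, a positive integer purchase limit $u_b$, and a bid price $\beta_b(g)\ge\alpha(g)$ for every $g\in R_b$. For a pricing parameter $k\in[0,1]$, selling $g$ through $b$ has utility and price

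$$U_{bg}=\beta_b(g)-\alpha(g),\qquad P_{bg}=k\,\beta_b(g)+(1-k)\,\alpha(g).$$

As usual in complexity statements, all numbers are rational and written in binary.

For $b\in B$ and $g\in R_b$, let $x_{bg}\in\{0,1\}$ indicate whether this sale takes place. The WDP is

$$\text{maximize}\quad\sum_{b\in B}\sum_{g\in R_b}U_{bg}\,x_{bg}\tag{1}$$

subject to

$$\sum_{g\in R_b}x_{bg}\le u_b\qquad(b\in B),\tag{2}$$

$$\sum_{b:\,g\in R_b}x_{bg}\le1\qquad(g\in G),\tag{3}$$

$$\sum_{b\in B_i}\sum_{g\in R_b}P_{bg}\,x_{bg}-\sum_{b\in B}\sum_{g\in R_b\cap G_i}P_{bg}\,x_{bg}\le l_i\qquad(1\le i\le m).\tag{4}$$

This is the integer program of Özer (2019), up to notation. Its *decision version* asks, for a positive integer $K$, whether bids can be satisfied simultaneously with total utility at least $K$. In other words, it asks whether some feasible $x$ has objective value at least $K$.

### 4.1 Theorems Related to the Winner Determination Problem

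**Proposition 1.** *The decision version of the WDP is NP-complete. This remains true for every fixed rational $k\in[0,1]$, even with one seller, one buyer and one bid.*

*Proof.* The problem is in NP, since for a given $x$ the objective (1) and the constraints (2)–(4) can be evaluated in polynomial time.

Given a subset sum instance $(a_1,\dots,a_f,T)$, let the seller offer $f$ goods at ask prices $a_1,\dots,a_f$. Let the buyer submit one bid for up to $f$ of these goods, at bid prices $2a_1,\dots,2a_f$. Give the buyer the spending limit $(1+k)T$ and the seller the limit $0$, and put $K=T$. This takes polynomial time.

The $j$th good has utility $a_j$ and price $(1+k)a_j$. Selling a set $S$ of goods therefore gives utility $s=\sum_{j\in S}a_j$ and costs $(1+k)s$. Constraints (2), (3) and the seller's constraint (4) hold for every $S$. The buyer's constraint is $(1+k)s\le(1+k)T$, that is, $s\le T$. Hence $S$ is feasible with utility at least $T$ if and only if $s=T$. □

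For $\epsilon\in[0,1)$, an algorithm is *$\epsilon$-approximative* if it always returns a feasible solution whose utility is at least $1-\epsilon$ times the optimum. To exclude such algorithms, the buyer is made to earn her budget. This device is Özer's; only the prices differ from his.

**Lemma 1.** *Fix a rational $k\in[0,1]$ and any $\epsilon\in[0,1)$. If the WDP has a polynomial time $\epsilon$-approximative algorithm, even for instances with two bidders and zero spending limits, then $P=NP$.*

*Proof.* In the market above, lower the buyer's limit to $0$ and give her one good with ask price $T$. Let the seller bid $2T$ for this good, with purchase limit 1, and let $y\in\{0,1\}$ indicate whether it is sold.

Constraints (2) and (3) still hold for every choice of $S$ and $y$. After division by $1+k$, the two constraints (4) read $s\le yT$ and $yT\le s$. A solution is thus feasible exactly when $s=yT$, and its utility is then $s+yT=2yT$. The optimum is $2T$ if some subset sums to $T$, and $0$ otherwise. Since $1-\epsilon>0$, the algorithm returns positive utility exactly in the first case, and so it decides subset sum. □

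## 5 Discussion and Conclusion

The two reductions for NP-completeness are compared in Table 1.

Table 1: Reductions from a subset sum instance with $f$ integers and target $T$.

| | Özer (2019) | Proposition 1 |
|---|---|---|
| Bids | 2 | 1 |
| Goods | $f+1$ | $f$ |
| Bidders who both buy and sell | 2 | 0 |
| Constraints that can be violated | 2 | 1 |
| Utility threshold | $2T/k$ | $T$ |
| Rational values of $k$ covered | $0<k\le1$ | $0\le k\le1$ |

The original proof is already short, and the simplification is mainly one of structure. The additional good, the return bid and the balancing of two budgets are removed, and the ask prices and the threshold are the subset sum input itself. The number of bids cannot be reduced further, since a market without bids has no transactions. The simplification concerns Proposition 1. Lemma 1 retains Özer's exchange and extends his inapproximability result to $k=0$.

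The two proofs also separate the sources of difficulty in the model. One buyer's spending limit is enough to make exact winner determination NP-hard. Spending the income from sales enters only in the proof of inapproximability.

## References

Chatterjee, K. and Samuelson, W. (1983). Bargaining under incomplete information. *Operations Research*, 31(5):835–851.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Karp, R. M. (1972). Reducibility among combinatorial problems. In Miller, R. E. and Thatcher, J. W., editors, *Complexity of Computer Computations*, pages 85–103. Plenum Press.

Lehmann, B., Lehmann, D., and Nisan, N. (2006). Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296.

Özer, A. H. (2017). An electronic market model with mathematical formulation and heuristics for large-scale book trading. In Ganzha, M., Maciaszek, L., and Paprzycki, M., editors, *Proceedings of the 2017 Federated Conference on Computer Science and Information Systems*. IEEE.

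Özer, A. H. (2019). A double auction based mathematical market model and heuristics for internet-based secondhand durable good markets. *Computers & Operations Research*, 111:116–129. https://doi.org/10.1016/j.cor.2019.06.005.
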